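# Quadratic loss estimation under nonnegativity constraints: a short proof of the Ouassou–Rachdi domination theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X,U)$ be spherically symmetric around $(\theta,0)$, with no atom at this point, and let some components of $\theta$ be restricted to be nonnegative. For unimodal distributions and $\dim U\ge3$, Ouassou and Rachdi (2013) gave conditions on a negative concave function $h$ under which adding $\|U\|^4h(\|X\|^2)$ improves the unbiased estimator of the loss of a shrinkage estimator. We give a short, self-contained proof of their theorem, under the usual assumptions of weak differentiability and finite risk. The proof does not need unimodality. It applies to every negative correction which is even in the constrained coordinates and satisfies a differential inequality implied by their conditions.

**Résumé.** Nous donnons une preuve courte et autonome du théorème de domination d'Ouassou et Rachdi (2013) pour l'estimation du coût quadratique sous contraintes de positivité ($\dim U\ge3$), avec les hypothèses usuelles de différentiabilité faible et de finitude du risque. L'unimodalité est superflue : il suffit que la loi soit à symétrie sphérique et sans atome en son centre.

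**Key words:** Loss estimation; Spherical symmetry; Restricted parameter; Residual vector; Stein identity.

**AMS 2010 Mathematics Subject Classification:** 62C15; 62F30; 62H12.

## 1. Introduction

This paper concerns the estimation of the loss of a shrinkage estimator when the signs of some components of the location parameter are known. We observe $(X,U)\in\mathbb R^p\times\mathbb R^k$, with $p,k\ge1$. Its distribution is spherically symmetric around $(\theta,0)$ and has no atom at this point. For a given $0\le s\le p$, the parameter lies in $\Theta=[0,\infty)^s\times\mathbb R^{p-s}$.

The projection of $x$ onto $\Theta$ is $x+\gamma(x)$, where $\gamma_i(x)=\max(-x_i,0)$ for $i\le s$ and $\gamma_i(x)=0$ for $i>s$. We estimate $\theta$ by $\delta_g=X+\gamma(X)+\|U\|^2g(X)$. The usual unbiased estimator of the loss $\|\delta_g-\theta\|^2$ is

$$
\lambda_g^0=\frac{\|U\|^2}{k}\bigl(p+2\operatorname{div}\gamma(X)\bigr)+\frac{2\|U\|^4}{k+2}\operatorname{div}g(X)+\bigl\|\gamma(X)+\|U\|^2g(X)\bigr\|^2. \tag{1}
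$$

We compare it with $\lambda_g^H=\lambda_g^0+\|U\|^4H(X)$, where $H:\mathbb R^p\to\mathbb R$, through the risk

$$
R(\lambda,\delta_g,\theta)=E_\theta\Bigl[\bigl(\lambda-\|\delta_g-\theta\|^2\bigr)^2\Bigr].
$$

Without constraints, Johnstone (1988) improved on unbiased loss estimators in the Gaussian model by means of the identity of Stein (1981). Fourdrinier and Wells (1995) treated spherical distributions with a residual vector, and Fourdrinier and Wells (2012) survey the subject. The constrained problem was studied by Ouassou and Rachdi (2011, 2013). Their main result, Theorem 3 of the 2013 paper, concerns unimodal distributions and $H(x)=h(\|x\|^2)$. Their proof, the only one we know, uses Stein identities of first and second order and an inequality for unimodal laws. For the delicate term, which involves $\gamma\cdot\nabla H$, it imports a bound from the proof of Theorem 3.1 of Fourdrinier, Ouassou and Strawderman (2003).

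We replace that bound by the one-line pointwise inequality (7). The remaining tools are a first-order Stein identity and a reflection. Both are read off the conditional density of $X$ given the radius, which is why unimodality plays no role.

These two tools have known antecedents. Conditioning on the radius and the resulting identity go back to Cellier and Fourdrinier (1995) and Fourdrinier and Strawderman (1996). The reflection is the argument of Lemma 9 of Ouassou and Rachdi (2013), applied here to a different weight. Also, Stein's identity has been applied before to fields cut off by an orthant, in point estimation and without unimodality; see Section 5 of Brandwein and Strawderman (2012).

In Section 2 we prove a general domination theorem. In Section 3 we deduce the theorem of Ouassou and Rachdi, treat the James–Stein example and comment on the hypotheses. The two tools are proved in the Appendix.

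## 2. The spherically symmetric framework

Throughout, $g$ and $Hg$ are weakly differentiable and $H$ is twice weakly differentiable on $\mathbb R^p$. These assumptions give a meaning to the derivatives in the domination conditions, here as in Ouassou and Rachdi (2013). As usual, they include local integrability of the functions and their derivatives. Inequalities between functions are understood almost everywhere.

We write $Z=X-\theta$ and $W=\|U\|^2$, omit the argument $X$ in expectations, and put

$$
A=H^2+\frac4{k+2}H\operatorname{div}g-\frac4{k+6}\operatorname{div}(Hg),\qquad v(x)=x-\theta+2\gamma(x).
$$

For $\rho>0$, let $E_\rho$ be the conditional expectation given $\|Z\|^2+W=\rho^2$. The following lemma is proved in the Appendix.

**Lemma 1.** *Let $j\ge1$. For every locally integrable $\varphi$, we have $E_\rho[W^j|\varphi|]<\infty$. If each component $f_i$ of $f:\mathbb R^p\to\mathbb R^p$ is locally integrable and has a locally integrable weak derivative $\partial_if_i$, then*

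$$
E_\rho[W^j\,Z\cdot f]=\frac1{k+2j}E_\rho[W^{j+1}\operatorname{div}f]. \tag{2}
$$

*If $\theta_i\ge0$ and $\varphi\ge0$ is even in $x_i$, then*

$$
2E_\rho[W^j\varphi\,1_{[X_i<0]}]\le E_\rho[W^j\varphi]. \tag{3}
$$

Let $e=\lambda_g^0-\|\delta_g-\theta\|^2$. The next lemma computes the conditional difference in risk $D_\rho=E_\rho[(e+W^2H)^2]-E_\rho[e^2]$.

**Lemma 2.** *If $\theta\in\mathbb R^p$ and $E_\rho[e^2]<\infty$, then, with values in $(-\infty,\infty]$,*

$$
D_\rho=E_\rho[W^4A]+\frac8{k(k+4)}E_\rho[W^3H\operatorname{div}v]-\frac2{k+4}E_\rho[W^3\,v\cdot\nabla H]. \tag{4}
$$

**Proof.** Subtracting $\|Z+\gamma+Wg\|^2$ from (1) gives

$$
e=\frac Wk\operatorname{div}v-Z\cdot v+\frac{2W^2}{k+2}\operatorname{div}g-2W\,Z\cdot g.
$$

Therefore $(e+W^2H)^2-e^2$ equals

$$
W^4\Bigl(H^2+\frac4{k+2}H\operatorname{div}g\Bigr)+\frac2kW^3H\operatorname{div}v-2W^2\,Z\cdot(Hv)-4W^3\,Z\cdot(Hg).
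$$

The last three terms are integrable by Lemma 1. Apply (2) to the last two. Since $v$ is Lipschitz, $\operatorname{div}(Hv)=H\operatorname{div}v+v\cdot\nabla H$, and (4) follows. □

**Theorem 1.** *Let $H$ be negative and even in each of $x_1,\dots,x_s$, and suppose that*

$$
A-\frac2{(k+4)(k+6)}\Bigl(\Delta H-\sum_{i=1}^s(\partial_i^2H)^+\Bigr)\le0, \tag{5}
$$

*where $a^+=\max(a,0)$. Then $R(\lambda_g^H,\delta_g,\theta)\le R(\lambda_g^0,\delta_g,\theta)$ for every $\theta\in\Theta$ at which the latter risk is finite. The inequality between the risks is strict if $s<p$, or if (5) is strict almost everywhere.*

**Proof.** For almost every value $\rho$ of the radius, $E_\rho[e^2]<\infty$. We fix such a $\rho$ and bound the last two terms of (4).

As $\operatorname{div}v=p-2\sum_{i\le s}1_{[x_i<0]}$, inequality (3) with $\varphi=-H$ gives

$$
E_\rho[W^3H\operatorname{div}v]\le(p-s)E_\rho[W^3H]\le0. \tag{6}
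$$

Next put $\psi_i=\min(\partial_iH,0)\,1_{[x_i<0]}$ for $i\le s$, and $\psi_i=0$ for $i>s$. For $i\le s$ and $x_i<0$, we have

$$
x_i\,\partial_iH\le x_i\psi_i\le(x_i-\theta_i)\psi_i, \tag{7}
$$

because $\psi_i\le\partial_iH$ and $\psi_i\le0\le\theta_i$. Summing gives $-\gamma\cdot\nabla H\le Z\cdot\psi$, that is, $-v\cdot\nabla H\le Z\cdot(2\psi-\nabla H)$.

Like every weakly differentiable function, $\partial_iH$ has a version which is locally absolutely continuous on almost every line parallel to the $i$-th axis (Ziemer, 1989, Theorem 2.1.4). For $i\le s$ it is odd on such a line, so it vanishes at $x_i=0$. Hence $\psi_i$ is also locally absolutely continuous on these lines, and it has the locally integrable weak derivative

$$
\partial_i\psi_i=\partial_i^2H\;1_{[x_i<0,\ \partial_iH<0]}\le(\partial_i^2H)^+\,1_{[x_i<0]}.
$$

Applying (2) to $2\psi-\nabla H$, and then (3) to $(\partial_i^2H)^+$, which is even in $x_i$, we obtain

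$$
-(k+6)E_\rho[W^3\,v\cdot\nabla H]\le E_\rho\bigl[W^4(2\operatorname{div}\psi-\Delta H)\bigr]\le E_\rho\Bigl[W^4\Bigl(\sum_{i=1}^s(\partial_i^2H)^+-\Delta H\Bigr)\Bigr]. \tag{8}
$$

Inserting (6) and (8) in (4) and using (5) gives $D_\rho\le0$, with $D_\rho<0$ if $s<p$ or if (5) is strict. Integration over $\rho$ ends the proof. □

**Remark 1.** When $s=0$, the sum in (5) is empty and no symmetry is required of $H$. This is the unconstrained setting of Fourdrinier and Wells (1995).

## 3. The radial and concave framework

The following is Theorem 3 of Ouassou and Rachdi (2013), without its assumption of unimodality.

**Theorem 2.** *Let $k\ge3$ and $H(x)=h(\|x\|^2)$, where*

1. *$h$ is negative, twice weakly differentiable and concave on $(0,\infty)$;*
2. *$\partial_iH(x)\le-H(x)\,x_i/\|x\|^2$ whenever $x_i>0$, that is, $2h'(t)\le-h(t)/t$.*

*Suppose that*

$$
H^2-\frac{2\,\Delta H}{(k+4)(k+6)}-\frac{4\operatorname{div}(Hg)}{k+6}+\frac{4H\operatorname{div}g}{k+2}-\frac{2s}{(k+4)(k-2)}\frac H{\|x\|^2}\le0. \tag{9}
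$$

*Then $R(\lambda_g^H,\delta_g,\theta)<R(\lambda_g^0,\delta_g,\theta)$ for every $\theta\in\Theta$ at which the latter risk is finite.*

**Proof.** By conditions 1 and 2,

$$
\partial_i^2H=2h'+4x_i^2h''\le2h'\le-H/\|x\|^2.
$$

The right-hand side is positive, so $\sum_{i\le s}(\partial_i^2H)^+\le-sH/\|x\|^2$. Since $0<k-2<k+6$, inequality (9) implies (5), strictly if $s\ge1$. If $s=0$, then $s<p$. In both cases Theorem 1 gives the strict inequality. □

**Remark 2.** Ouassou and Rachdi state condition 2 without the restriction $x_i>0$. Imposed for both signs of $x_i$, it forces $h(t)=-c/\sqrt t$, which is a special case of ours. If concavity is taken to refer to $H$ rather than $h$, then $(\partial_i^2H)^+=0$ and the conclusion still holds. The proof also shows that, for every $k\ge1$, the factor $k-2$ in (9) can be replaced by any number in $(0,k+6)$.

The function $h(t)=-c/t$ does not satisfy condition 2, but Theorem 1 applies to it directly.

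**Corollary 1.** *Let $p\ge5$, $g(x)=-dx/\|x\|^2$ and $H(x)=-c/\|x\|^2$, with*

$$
0<c<\frac{4(p-4-s)}{(k+4)(k+6)}+4d\Bigl(\frac{p-4}{k+6}-\frac{p-2}{k+2}\Bigr). \tag{10}
$$

*Then $R(\lambda_g^H,\delta_g,\theta)<R(\lambda_g^0,\delta_g,\theta)$ for every $\theta\in\Theta$ at which the latter risk is finite.*

**Proof.** The differentiability assumptions hold because $p\ge5$. We have

$$
\Delta H=\frac{2c(p-4)}{\|x\|^4},\quad H\operatorname{div}g=\frac{cd(p-2)}{\|x\|^4},\quad\operatorname{div}(Hg)=\frac{cd(p-4)}{\|x\|^4},\quad(\partial_i^2H)^+\le\frac{2c}{\|x\|^4}.
$$

Thus (10) implies (5) with strict inequality. □

### Comment

The following examples are not part of the proof. They show that three broader readings of the original theorem are false.

*The restrictions $\theta\in\Theta$ and $k\ge3$.* The original statement prints $\theta\in\mathbb R^s\times\mathbb R^{p-s}$, although its section assumes $\theta\in\Theta$. It also leaves $k\ge3$ implicit, (9) being undefined for $k=2$. Both restrictions are needed.

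Take $p=s\ge5$ and $k\ne2$, let $(Z,U)$ be uniform on the unit ball, and put $H=-1/\|x\|$ and $g=ax/\|x\|+bx/\|x\|^2$. The risks are finite and conditions 1 and 2 hold. The left side of (9) is a combination of $\|x\|^{-2}$ and $\|x\|^{-3}$. Its two coefficients are nonconstant affine functions of $a$ and of $b$ respectively, so we can choose $a,b$ to make it vanish. Since $\gamma\cdot\nabla H\le0$, formulas (4) and (2) then give

$$
(k+4)D_\rho\ge-\frac{2p}{k-2}E_\rho\Bigl[\frac{W^4}{\|X\|^3}\Bigr]-\frac8kE_\rho\Bigl[\frac{W^3}{\|X\|}\sum_{i=1}^p\operatorname{sgn}X_i\Bigr].
$$

For $k=1$ and $\theta=0$, the right side is positive, because the second expectation vanishes. For $k\ge3$ and $\theta=(-2,\dots,-2)$, it is again positive, because all the $X_i$ are negative, $W\le1\le\|X\|^2$ and $2/(k-2)<8/k$.

*The factor 2 in condition 2.* This condition cannot be relaxed to $h'(t)\le-h(t)/t$, so as to admit $h(t)=-c/t$, while keeping (9). Take $p=s=16$, $k=20$, $g=0$ and $h(t)=-c/t$ with $0<c<1/351$. Then (9) holds, since its left side is $c(c-1/351)/\|x\|^4$. In the Gaussian model at $\theta=0$, however,

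$$
e=\sum_{i=1}^p\Bigl(\frac Wk-X_i^2\Bigr)\operatorname{sgn}X_i
$$

is odd in $X$, so the difference in risk is $E_{\theta=0}[W^4H^2]>0$. These values also satisfy the hypotheses of Corollary 1 of Ouassou and Rachdi (2013), with $d=0$. That corollary therefore fails as stated, and (10) provides a valid sufficient condition.

## 4. Appendix

**Proof of Lemma 1.** Given the radius $\rho$, the vector $(Z,U)$ is uniform on a sphere of $\mathbb R^{p+k}$. So $Z$ is rotation invariant and $\|Z\|^2/\rho^2$ has the $\mathrm{Beta}(p/2,k/2)$ distribution. Put $w(x)=(\rho^2-\|x-\theta\|^2)^+$. Then $W=w(X)$, and $X$ has density $Cw^{k/2-1}$ on the ball $\{w>0\}$, for some constant $C$. Hence

$$
E_\rho[W^j\varphi]=C\int_{\mathbb R^p}\varphi\,w^{k/2+j-1}\,dx.
$$

For $j\ge1$ the exponent is positive, so the weight is bounded and has compact support. This proves the integrability assertion.

The function $w^{k/2+j}$ is $C^1$ with compact support, and

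$$
\partial_iw^{k/2+j}=-(k+2j)(x_i-\theta_i)\,w^{k/2+j-1}.
$$

Using it as a test function for the weak derivative $\partial_if_i$ and summing over $i$ gives (2).

Finally, if $x_i<0\le\theta_i$, changing $x_i$ into $-x_i$ leaves $\varphi$ unchanged and does not decrease $w$. The integral of $\varphi\,w^{k/2+j-1}$ over $\{x_i<0\}$ is therefore at most its integral over $\{x_i>0\}$, which is (3). □
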